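# The Sample Size Needed to Validate a Solution of a Stochastic Variational Inequality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many samples are needed to check that a candidate solution of a stochastic variational inequality, on an arbitrary closed convex subset of $\Re^n$, has a small regularized gap. The noise is only assumed to have covariance below a known matrix. First, every test that has error probability $\delta\le1/4$ with $t$ Gaussian samples of that covariance carries over to all such noise with $O(t+\sqrt{nt}+\log(1/\delta))$ samples. So does every estimator of the gap, with its error doubled. Second, suppose that the solver reports its value of the mapping at the candidate, and that correct reports must be accepted. Then the optimal Gaussian sample size is within a factor of 4 of an explicit variational quantity, the one given by the second moment method. Third, in this Gaussian setting and at fixed confidence, validation improves polynomially on the sample size that the plug-in estimate requires, for all covariance matrices, exactly when a seminorm built from the gap function has finite cotype. For cotype 2, a quadratic statistic attains the optimal order.

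**Key words** Cotype, gap function, minimax testing, sample average approximation, stochastic variational inequality, validation.

## 1 Introduction

Many equilibrium models in economics, transportation and engineering are variational inequalities [1], and their data are often known only through samples. One then seeks $x^*\in S$ with

$$(x-x^*)^{\rm T}f(x^*)\ge0,\quad\forall x\in S,\qquad f(x):={\rm E}[F(x,\omega)],\tag{1}$$

where $S\subset\Re^n$ is closed and convex. Given $\alpha>0$ and a symmetric positive definite matrix $G$, the quality of a point $x\in S$ is measured by Fukushima's regularized gap function [2, 3]

$$g(x)=\max_{y\in S}\Big\{(x-y)^{\rm T}f(x)-\frac\alpha2\|x-y\|_G^2\Big\}.\tag{2}$$

It is nonnegative on $S$ and vanishes exactly at the solutions of (1).

Wang, Lin, Gao and Ali [4] replace $f$ by an average $f_N$ of $N$ samples, minimize the resulting function $g_N$, and prove consistency of this sample average approximation (SAA). Their scheme ends with a validation step. The gap of a candidate $\tilde x$ is estimated by the plug-in value $g_{N'}(\tilde x)$, computed from a fresh sample with $N'$ much larger than $N$. This step is indispensable. For compact $S$ and continuous $F$ the sample problem always has optimal value zero, so the replicated optimal values used in stochastic programming [5] carry no information. We study how large $N'$ must be, for the best rule and for every $S$.

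Tests of optimality conditions [6] and confidence regions for (1) [7] are available asymptotically in fixed dimension. Recent finite-sample work [8, 9] concerns finding a good point. Checking one is a problem of inference about a mean vector. For Gaussian noise, sharp or nearly sharp rates are known in particular geometries [10–13]. The lower bounds usually come from the second moment method, whose tightness is verified case by case; see [10, 14]. For noise with only a finite covariance, Gaussian rates are known for estimating the mean itself [15]. We know of no matching bounds for arbitrary sets in either noise model.

Let $\delta\le1/4$ be the allowed error probability, and let the noise covariance be bounded by a known matrix $\Sigma$. We prove the following.

1) Any hypothesis about the mean that can be tested with $t$ Gaussian samples of covariance $\Sigma$ can be tested, for all noise with covariance at most $\Sigma$, with $O(t+\sqrt{nt}+\log(1/\delta))$ samples. Estimators of real functions, such as $g(\tilde x)$, carry over with twice the error (Theorem 2).

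2) Suppose that the solver reports a value for $f(\tilde x)$ and that correct reports must be accepted. Then the second moment method gives the optimal Gaussian sample size within a factor of 4, for every $S$, $\Sigma$ and $\delta$ (Theorem 3). The same order holds for general noise once this size exceeds $n+\log(1/\delta)$.

3) In the Gaussian setting of 2), a dichotomy holds at fixed confidence. Validation beats the sample size required by the plug-in estimate, by a power of an effective dimension and for all $\Sigma$, if and only if an associated seminorm has finite cotype. It is then also cheaper than solving (Theorems 1, 4 and 5). For cotype 2 the optimal order has a closed form (Theorem 6).

Several ideas are borrowed. Using a solver's report to save samples comes from proofs of proximity and the verification of learning [16, 17]. The duality between second moments and test statistics is standard [18]. Smoothing a test and then applying reverse hypercontractivity appears in [19], and Lemma 3 below is in the spirit of the tensorized reverse inequalities of [20]. Taylor expansion around a pilot estimate is a known device for smooth functionals [21].

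Section 2 describes the level sets of the gap and bounds the cost of solving. Section 3 contains the main results. Section 4 gives an explicit scheme for cotype 2, and Section 5 gives examples.

## 2 Level Sets of the Gap Function

Fix $\varepsilon>0$ and $\delta\in(0,1/4]$, and put $\ell=\log(1/\delta)$. The letter $C$ and the symbol $\asymp$ refer to absolute constants. We write $\gamma$ for a standard Gaussian vector, and $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor. Tests and estimators may be randomized.

**Definition 1** A *report* is a pair $(\tilde x,\tilde f)\in S\times\Re^n$ with $(y-\tilde x)^{\rm T}\tilde f\ge0$ for all $y\in S$. Its *error* is $\theta=f(\tilde x)-\tilde f$, and it is *correct* if $\theta=0$.

If $g_N(x_N)=0$, then $(x_N,f_N(x_N))$ is a report, so SAA supplies one at no cost. The pair $(\tilde x,0)$ is a report for every $\tilde x\in S$. We assume throughout:

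A1) The set $S$ is closed, convex and has more than one point. The report is fixed before the independent and identically distributed validation samples $\omega^1,\omega^2,\cdots$ are drawn.

A2) The covariance matrix of $F(\tilde x,\omega)$ is at most a known positive definite matrix $\Sigma$.

The vectors $Z_j=F(\tilde x,\omega^j)-\tilde f$ have mean $\theta$. For $u\in\tilde x-S$ let $c(u)=-u^{\rm T}\tilde f+\frac\alpha2\|u\|_G^2\ge0$, and define

$$\Psi(\theta)=\max_{u\in\tilde x-S}\{u^{\rm T}\theta-c(u)\},\qquad h(\theta)=\sup_{u\in\tilde x-S}\frac{u^{\rm T}\theta}{\varepsilon+c(u)},\qquad p(\theta)=\max\{h(\theta),h(-\theta)\}.$$

Then $g(\tilde x)=\Psi(\theta)$, the function $\Psi$ is convex with $\Psi(0)=0$, and $p$ is a nonzero seminorm. The set of errors for which the gap exceeds $\varepsilon$ is

$$\Theta:=\{\theta\mid\Psi(\theta)>\varepsilon\}=\{\theta\mid h(\theta)>1\}.\tag{3}$$

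We use three measures of the noise:

$$b=\max_{\|z\|=1}p(\Sigma^{1/2}z),\qquad \rho^2=\max_{A\succeq0,\ \|A\|_F\le1}{\rm E}\,p(\Sigma^{1/2}A^{1/2}\gamma)^2,\qquad w^2={\rm E}\,p(\Sigma^{1/2}\gamma)^2.$$

They satisfy $0<b\le\rho\le w$, and $w^2/b^2$ is an effective dimension.

All lower bounds use the strongly monotone affine model

$$F(x,\omega)=\alpha G(x-\tilde x)+\tilde f+\omega,\qquad\omega\sim{\cal N}(\theta,\Sigma).\tag{4}$$

They therefore apply even to rules that see the whole functions $F(\cdot,\omega^j)$. For real $t>0$, the *Gaussian experiment of size $t$* consists of one observation $Y\sim{\cal N}(\theta,\Sigma/t)$. For integer $t$ it is equivalent, by sufficiency, to $t$ samples from (4). In proofs we may take $\Sigma=I$, after applying $\Sigma^{-1/2}$ to the data and to $\theta$.

**Lemma 1** *If $X$ is a seminorm of a centered Gaussian vector, then ${\rm E}X^2\le4({\rm E}X)^2$ and ${\rm E}X^4\le5({\rm E}X^2)^2$.*

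*Proof* Write $X=\sup_{a\in K}|a^{\rm T}\gamma|$. Its Lipschitz constant $L=\sup_K\|a\|$ satisfies $L^2\le{\rm E}X^2$ and $L^2\le\frac\pi2({\rm E}X)^2$. The Gaussian Poincaré inequality gives ${\rm Var}(X)\le L^2$ and ${\rm Var}(X^2)\le4L^2{\rm E}X^2$. ∎

The next theorem shows that both the plug-in estimate and any solver need order $w^2$ samples.

**Theorem 1** *Consider the model* (4).

1) *If $\theta=0$ and $N'<w^2/64$, then ${\rm E}\,g_{N'}(\tilde x)>\varepsilon$, although $g(\tilde x)=0$.*

2) *If $\hat x\in S$ is computed from $N<w^2/400$ samples by any method, then ${\rm E}\,g(\hat x)>\varepsilon$ for some $\theta$.*

*Proof* If $u^{\rm T}\theta=\lambda(\varepsilon+c(u))$ with $\lambda>1$, then $u^{\rm T}\theta-c(u)\ge\lambda\varepsilon$. Hence $\Psi\ge\varepsilon(h-1)$. For $\xi\sim{\cal N}(0,\Sigma)$, symmetry and Lemma 1 give ${\rm E}h(\xi)\ge\frac12{\rm E}p(\xi)\ge w/4$. Thus

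$${\rm E}\Psi(\xi/\sqrt N)\ge\varepsilon\Big(\frac{w}{4\sqrt N}-1\Big),\tag{5}$$

which proves 1).

In the model (4) one has $g(x)=\Psi(\theta)-[u^{\rm T}\theta-c(u)]$ with $u=\tilde x-x$. Draw $\theta$ from ${\cal N}(0,\Sigma/N)$. Its posterior mean has the law of $\theta/\sqrt2$. Conditioning on the sample and then using convexity, we obtain

$${\rm E}\,g(\hat x)\ge{\rm E}\Psi(\theta)-{\rm E}\Psi(\theta/\sqrt2)\ge(1-2^{-1/2}){\rm E}\Psi(\theta)\ge\tfrac14{\rm E}\Psi(\theta).$$

Now 2) follows from (5). ∎

## 3 Validation Methods and Their Sample Sizes

We first reduce general noise to Gaussian noise. This rests on a scalar inequality.

**Lemma 2** *Let $\zeta,\zeta'$ be independent, with mean zero and variance at most $v$. Put $D=\frac12(1+\zeta)^2+\frac12(1+\zeta')^2+18v$. Then ${\rm E}[1/D]\le1$.*

*Proof* We may assume $0<18v<1$. Put $a=1+18v$, $\sigma=\zeta+\zeta'$, $D'=\max\{a+\sigma,1/8\}$ and $u=D'-a$. Since $u\ge\sigma$ and $|u|\le|\sigma|$,

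$$\frac1{D'}=\frac1a-\frac u{a^2}+\frac{u^2}{a^2D'}\le\frac1a-\frac\sigma{a^2}+\frac{8\sigma^2}{a^2}.$$

Hence ${\rm E}[1/D']\le(1+16v)/a$. We have $D\ge D'$ unless both $\zeta$ and $\zeta'$ are below $-1/2$. That event has probability at most $16v^2$, and $1/D\le1/(18v)$ always. Its contribution is at most $v\le2v/a$. The two bounds add up to 1. ∎

Let $P$ be a real polynomial on $\Re^n$ of degree at most $m$. Its *polar form* $\widehat P(z_1,\cdots,z_m)$ is the unique symmetric function that is affine in each argument and satisfies $\widehat P(z,\cdots,z)=P(z)$. Given $Z_1,\cdots,Z_{2m}$, let $W_i$ be one of $Z_{2i-1},Z_{2i}$, chosen by a fair coin, plus an ${\cal N}(0,18I)$ vector. All coins and added vectors are independent. Define the statistic

$$V(P)={\rm E}\big[\widehat P(W_1,\cdots,W_m)^2\mid Z_1,\cdots,Z_{2m}\big].$$

For a smooth function $R$ and $s>0$, put

$$\|R\|_{\theta,s}^2=\sum_{k\ge0}\frac{s^k}{k!}\|\nabla^kR(\theta)\|_F^2.$$

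For a family $R=(R_j)$, these squares are also summed over $j$.

**Lemma 3** *Let the $Z_j$ be independent, with mean $\theta$ and covariance at most $I$. Then*

$${\rm E}\,V(P)\le\|P\|^2_{\theta,\,19e/m},\qquad{\rm E}\Big[\frac1{V(P)}\Big]\le\frac1{P(\theta)^2}.$$

*Proof* Put $(m)_k=m!/(m-k)!$. By Taylor's formula and uniqueness of the polar form,

$$\widehat P(W_1,\cdots,W_m)=\sum_{K\subset\{1,\cdots,m\}}\frac{\nabla^{|K|}P(\theta)[W_i-\theta:i\in K]}{(m)_{|K|}}.$$

The vectors $W_i-\theta$ are independent and centered, with covariance at most $19I$. So the summands are orthogonal, and

$${\rm E}\,V(P)\le\sum_{k=0}^m\binom mk\frac{19^k\|\nabla^kP(\theta)\|_F^2}{(m)_k^2}=\sum_{k=0}^m\frac{19^k\|\nabla^kP(\theta)\|_F^2}{k!\,(m)_k}.$$

The first bound follows from $(m)_k\ge(m!)^{k/m}\ge(m/e)^k$.

For the second bound, let $\langle\cdot\rangle$ denote the average over the coins and added vectors, and put

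$$V_i=\langle\widehat P(W_1,\cdots,W_i,\theta,\cdots,\theta)^2\rangle.$$

Then $V_0=P(\theta)^2$ and $V_m=V(P)$. It suffices to show that

$${\rm E}[1/V_i\mid Z_1,\cdots,Z_{2i-2}]\le1/V_{i-1}.\tag{6}$$

Fix the conditioning variables and write

$$\widehat P(W_1,\cdots,W_{i-1},z,\theta,\cdots,\theta)=a_0+a_1^{\rm T}(z-\theta).$$

Then $V_{i-1}=\langle a_0^2\rangle$. If this is zero, (6) is trivial. Otherwise we scale it to 1. Let $\beta=\langle a_0a_1\rangle$. By the Cauchy–Schwarz inequality, $\|\beta\|^2\le\langle\|a_1\|^2\rangle$ and $\langle(a_0+a_1^{\rm T}\xi)^2\rangle\ge(1+\beta^{\rm T}\xi)^2$ for every $\xi$. Therefore

$$V_i\ge\tfrac12\big(1+\beta^{\rm T}(Z_{2i-1}-\theta)\big)^2+\tfrac12\big(1+\beta^{\rm T}(Z_{2i}-\theta)\big)^2+18\|\beta\|^2.$$

Lemma 2 with $v=\|\beta\|^2$ gives (6). ∎

The second bound loses nothing as the degree grows. This allows an arbitrary Gaussian procedure to be imitated.

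**Theorem 2** *There is an absolute constant $C$ such that the following holds for all $t>0$ and $N'\ge C(t+\sqrt{nt}+\ell)$.*

1) *Let $\Theta_0,\Theta_1\subset\Re^n$ be arbitrary. Suppose that a test of $\theta\in\Theta_0$ against $\theta\in\Theta_1$ has both error probabilities at most $\delta$ in the Gaussian experiment of size $t$. Then one test based on $Z_1,\cdots,Z_{N'}$ achieves this for all distributions satisfying* A2).

2) *Let $\psi$ be a real function on a subset of $\Re^n$, and let $r>0$. Suppose that an estimator in the Gaussian experiment of size $t$ is within $r$ of $\psi(\theta)$ with probability at least $1-\delta$, for all $\theta$ in this subset. Then one estimator based on $Z_1,\cdots,Z_{N'}$ achieves this with $2r$ in place of $r$, for all distributions satisfying* A2).

*Proof* Take $\Sigma=I$ and put $t_1=61t$. By sufficiency, the Gaussian experiment of size $t_1$ can be split into 61 independent experiments of size $t$. The majority of the 61 tests, or the median of the 61 estimates, fails with probability at most

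$$(4\delta(1-\delta))^{61/2}\le\delta^6\le\delta^2/256.$$

Here we used $4\delta(1-\delta)\le\delta^{1/5}$ for $\delta\le1/4$.

In case 1), let $J$ be the majority decision. In case 2), let $J$ be the index of the interval $[2jr,2(j+1)r)$ containing the median, and call $j$ correct if this interval meets $[\psi(\theta)-r,\psi(\theta)+r]$. The midpoint of a correct interval is within $2r$ of $\psi(\theta)$. In both cases at most two values are correct, and it suffices to find one.

Let $B$ be the set of incorrect values for the true $\theta$. Put

$$\phi_j(y)=\Pr\{J=j\mid Y=y\},\qquad\mu_j(z)={\rm E}\,\phi_j(z+\gamma/\sqrt{t_1}).$$

Then $\sum_{j\in B}\mu_j(\theta)\le\delta^2/256$, and $\mu_{j_*}(\theta)\ge1/3$ for some $j_*\notin B$. Each $\mu_j$ is entire. Parseval's identity for Hermite polynomials gives, for every $z$,

$$\|\mu_j\|_{z,1/t_1}^2={\rm E}\,\phi_j(z+\gamma/\sqrt{t_1})^2\le\mu_j(z).\tag{7}$$

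We now define the rule. Let $m=\lfloor N'/3\rfloor$. By [15], from $m\ge C_1\ell$ samples with covariance at most $I$ one can compute $\theta_0$ such that, with probability at least $1-\delta/2$,

$$d^2:=\|\theta_0-\theta\|^2\le C_1(n+\ell)/m,\tag{8}$$

where $C_1$ is absolute. Let $P_j$ be the Taylor polynomial of $\mu_j$ of degree $m$ at $\theta_0$. Compute $V(P_j)$ from $2m$ further samples, and output an index $\hat J$ that maximizes it. A maximizer exists because (7) implies $\sum_jV(P_j)<\infty$.

Condition on a value of $\theta_0$ satisfying (8), and put $s=1/(8t_1)$. Let $H_k$ be the term of degree $k$ in the Taylor series of $\mu=(\mu_j)$ at $\theta_0$. Summing (7) over $j$ gives $\sum_j\|\nabla^k\mu_j(\theta_0)\|_F^2\le k!\,t_1^k$. Since $d^{2l}/l!\le s^le^{d^2/s}$ for all $l$, we get

$$\|H_k\|_{\theta,s}^2\le\sum_{i=0}^k\frac{s^i}{i!}\cdot\frac{k!\,t_1^k\,d^{2(k-i)}}{((k-i)!)^2}\le(2st_1)^ke^{d^2/s}=4^{-k}e^{8t_1d^2}.$$

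Hence the family $P=(P_j)$ satisfies

$$\|\mu-P\|_{\theta,s}\le2^{-m}e^{4t_1d^2}\le\delta/16.$$

The last inequality holds for large $C$, by (8) and the bound on $N'$. We may also assume $19e/m\le s$.

It follows that $P_{j_*}(\theta)\ge1/4$. By Lemma 3, (7) and the triangle inequality,

$${\rm E}[1/V(P_{j_*})]\le16,\qquad{\rm E}\sum_{j\in B}V(P_j)\le\Big(\frac\delta{16}+\frac\delta{16}\Big)^2.$$

The Cauchy–Schwarz inequality now yields

$$\Pr\{\hat J\in B\}\le{\rm E}\bigg(\frac{\sum_{j\in B}V(P_j)}{V(P_{j_*})}\bigg)^{1/2}\le\frac\delta2.$$

Adding the probability that (8) fails completes the proof. ∎

With $\tilde f=0$, Theorem 2 applies to estimating $g(\tilde x)$, and to testing $g(\tilde x)\le\varepsilon_0$ against $g(\tilde x)>\varepsilon$ for any tolerance $\varepsilon_0<\varepsilon$. These applications need no information from the solver. When the report is used, the Gaussian sample size can itself be determined.

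**Definition 2** A test is *valid* if it accepts with probability at least $1-\delta$ when the report is correct, and rejects with probability at least $1-\delta$ whenever $g(\tilde x)>\varepsilon$. Let $N_{\rm val}$ be the least sample size of a test that is valid for all distributions satisfying A2).

A valid test places no trust in the solver, since a poor candidate is rejected whatever $\tilde f$ is reported. Define

$${\cal E}(t)=\inf_\nu\iint\exp(t\,\theta^{\rm T}\Sigma^{-1}\theta')\,d\nu(\theta)\,d\nu(\theta'),\qquad N_*=\inf\{t>0\mid{\cal E}(t)\ge\delta^{-2}\},\tag{9}$$

where $\nu$ ranges over the probability measures on the set $\Theta$ in (3). Jensen's inequality gives ${\cal E}\ge1$ and

$${\cal E}(kt)\ge{\cal E}(t)^k,\qquad k\ge1.\tag{10}$$

In particular, ${\cal E}$ is nondecreasing.

We need Borell's reverse hypercontractive inequality [22] in the following form. Let $\gamma,\gamma'$ be jointly Gaussian standard vectors with ${\rm E}[\gamma'\gamma^{\rm T}]=rI$ and $0<r^2<1/2$. If an event $A$ is determined by $\gamma$, then

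$${\rm E}\big[1/\Pr(A\mid\gamma')\big]\le\Pr(A)^{-1/(1-2r^2)}.\tag{11}$$

**Theorem 3** 1) *If a test is valid in the Gaussian experiment of size $t$, then ${\cal E}(t)\ge(1-\delta)^2/\delta$ and $t\ge N_*/4$.*

2) *If $t'>2t>0$, then in the Gaussian experiment of size $t'$ some test of $\theta=0$ against $\theta\in\Theta$ has both error probabilities at most ${\cal E}(t)^{-(1-2t/t')}$. In particular, a valid test exists whenever $t'>4N_*$.*

*Proof* Take $\Sigma=I$. The likelihood ratios $L_\theta(y)=\exp(t\theta^{\rm T}y-t\|\theta\|^2/2)$ have inner products $e^{t\theta^{\rm T}\theta'}$ in $L^2({\cal N}(0,I/t))$.

1) This is the classical second moment bound. If $\phi$ is the rejection probability of a valid test, then for every $\nu$,

$$(1-\delta)^2\le\Big({\rm E}_0\Big[\phi\int L_\theta\,d\nu\Big]\Big)^2\le\delta\iint e^{t\theta^{\rm T}\theta'}d\nu\,d\nu.$$

Since $(1-\delta)^2/\delta\ge\delta^{-1/2}$, inequality (10) gives ${\cal E}(4t)\ge\delta^{-2}$.

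2) Take the element of least norm in the closed convex hull of $\{L_\theta\mid\theta\in\Theta\}$. Its norm is at least ${\cal E}(t)^{1/2}$. Normalizing it, we obtain $\phi$ such that, for $Y'\sim{\cal N}(\theta,I/t)$,

$${\rm E}_0\,\phi(Y')^2=1,\qquad{\rm E}_\theta\,\phi(Y')\ge{\cal E}(t)^{1/2},\quad\forall\theta\in\Theta.$$

Realize $Y'$ as the observation $Y\sim{\cal N}(\theta,I/t')$ plus independent ${\cal N}(0,(1/t-1/t')I)$ noise. Put $\beta=1-2t/t'$ and $\eta={\cal E}(t)^{-\beta}$. Accept on the event

$$A=\big\{{\rm E}[\phi(Y')^2\mid Y]\le1/\eta\big\}.$$

By Markov's inequality, the test rejects $\theta=0$ with probability at most $\eta$.

Let $\theta\in\Theta$ and suppose that $a=\Pr_\theta(A)>0$. Put $k=\Pr_\theta(A\mid Y')$. Then ${\rm E}_\theta[\phi^2k]={\rm E}_\theta[\phi^21_A]\le a/\eta$. After standardization, $Y$ and $Y'$ have correlation $\sqrt{t/t'}$. The Cauchy–Schwarz inequality and (11) give

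$$\eta^{-1/\beta}={\cal E}(t)\le{\rm E}_\theta[\phi^2k]\ {\rm E}_\theta[1/k]\le\eta^{-1}a^{1-1/\beta}.$$

Since $0<\beta<1$, this means $a\le\eta$. The last assertion follows with $t=t'/4$. ∎

The proof uses nothing about the shape of $\Theta$, so it applies to any Borel set of alternatives. Theorems 2 and 3 together give the following result.

**Corollary 1** *Under* A1) *and* A2),

$$\tfrac14N_*\le N_{\rm val}\le C\big(N_*+\sqrt{nN_*}+\ell\big).$$

*In particular, $N_{\rm val}\asymp N_*$ whenever $N_*\ge n+\ell$.*

We next compare $N_*$ with the size $w^2$ of Theorem 1.

**Definition 3** The seminorm $p$ has *cotype* $q\in[2,\infty)$ with constant $\kappa$ if, for all finite families $(\theta_i)$ and independent fair signs,

$$\Big(\sum_ip(\theta_i)^q\Big)^{1/q}\le\kappa\,{\rm E}\,p\Big(\sum_i\pm\theta_i\Big).$$

Finite cotype yields a saving, and it also allows inexact reports to be accepted.

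**Theorem 4** *Let $p$ have cotype $q$ with constant $\kappa$. Let $m\ge1$ be an integer, $\eta=m^{1/q-1}/(2\kappa)$, and*

$$t\ge4\kappa^2m^{-2/q}\big(w+mb\sqrt{8\ell}\big)^2.$$

*In the Gaussian experiment of size $t$, some test of $p(\theta)\le\eta$ against $p(\theta)\ge1$ has both error probabilities at most $\delta$. Consequently,*

$$N_*\le C\kappa^2\big((w^2)^{1-1/q}(b^2\ell)^{1/q}+b^2\ell\big).\tag{12}$$

*Proof* Take $\Sigma=I$. Let $\xi_0$ and $\xi_1$ be symmetric random vectors with finitely many values, such that $p(\xi_0)\le\eta$ and $p(\xi_1)\ge1$. Let $\Delta$ be the supremum, over 1-Lipschitz functions $\phi$, of

$${\rm E}\phi(\gamma+\sqrt t\,\xi_1)-{\rm E}\phi(\gamma+\sqrt t\,\xi_0).\tag{13}$$

Take independent copies $\xi_0^i,\xi_1^i$ for $i\le m$. Every translate of $p$ is $b$-Lipschitz. Replacing the summands one at a time, we obtain

$${\rm E}\,p\Big(\gamma+\sqrt t\sum_i\xi_1^i\Big)\le{\rm E}\,p\Big(\gamma+\sqrt t\sum_i\xi_0^i\Big)+mb\Delta\le w+\sqrt t\,m\eta+mb\Delta.$$

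By Jensen's inequality, symmetry and cotype, the left side is at least $\sqrt t\,m^{1/q}/\kappa$. The choice of $\eta$ and $t$ now gives $\Delta\ge\sqrt{8\ell}$.

By symmetry, we may restrict (13) to even $\phi$ with $\phi(0)=0$. These functions form a convex set that is compact under locally uniform convergence. The expression (13) is continuous and affine in $\phi$, and affine in the two laws. By the minimax theorem, a single even $\phi$ makes (13) at least $\sqrt{8\ell}$ for all such laws.

Taking laws supported on pairs $\pm\theta$, we see that the means of $\phi(\sqrt t\,Y)$ under the two hypotheses are separated by $\sqrt{8\ell}$. Place the threshold halfway. Gaussian concentration bounds both errors by $e^{-\ell}=\delta$. This test is valid, so (12) follows from Theorem 3 with $m=\lceil w/(b\sqrt{8\ell})\rceil$. ∎

For the converse we use the Maurey–Pisier theorem [23] in its finite form. For every $d$ there are $q<\infty$ and $\kappa$ such that each normed space either has cotype $q$ with constant $\kappa$, or contains $\theta_1,\cdots,\theta_d$ with

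$$\max_i|a_i|\le p\Big(\sum_{i\le d}a_i\theta_i\Big)\le2\max_i|a_i|,\qquad\forall a\in\Re^d.\tag{14}$$

It applies to a seminorm after passing to the quotient by its kernel.

**Theorem 5** *Let $\delta=1/4$, and consider any family of data $(S,G,\alpha,\tilde x,\tilde f,\varepsilon)$, of arbitrary dimensions. The following are equivalent:*

i) *the seminorms $p$ have a common finite cotype with a common constant;*

ii) *there are $M,\beta>0$ such that $N_*\le Mw^2(b/w)^\beta$ for all members and all $\Sigma$;*

iii) *$N_*/w^2\to0$ as $w/b\to\infty$, uniformly over all members and all $\Sigma$.*

*Proof* Since $b\le w$, inequality (12) shows that i) implies ii) with $\beta=2/q$. Clearly ii) implies iii).

Suppose that i) fails. For each $d\ge2$, some member has vectors satisfying (14). They are linearly independent. Complete them to a basis with $\sum_{i>d}p(\theta_i)\le1$, and let $\Sigma=\sum_{i\le n}\theta_i\theta_i^{\rm T}$. Then $b\le3$, and $w^2\asymp{\rm E}\max_{i\le d}\gamma_i^2\asymp\log d$.

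For each $i\le d$, one of the points $\pm2\theta_i$ lies in $\Theta$. The $\theta_i$ are orthonormal for $\Sigma^{-1}$, so the uniform measure on these $d$ points gives ${\cal E}(t)\le1+e^{4t}/d$. Hence $N_*\ge\frac14\log d$, and iii) fails as $d\to\infty$. ∎

## 4 A Sample Average Validation Scheme

When $p$ has cotype 2, a quadratic statistic suffices, and the additional terms of Corollary 1 disappear at fixed confidence. Its matrix is chosen as follows.

**Lemma 4** *If $p$ has cotype 2 with constant $\kappa$, there is $Q\succeq0$ such that*

$$p(\theta)^2\le\theta^{\rm T}Q\theta\ \ \forall\theta,\qquad{\rm tr}(Q\Sigma)\le4\kappa^2w^2,\qquad\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F\le4\kappa^2\rho^2.$$

*Proof* Take $\Sigma=I$. For $A\succeq0$ put $\Lambda(A)={\rm E}\,p(A^{1/2}\gamma)^2$. This function is monotone and positively homogeneous, and $\Lambda(A+A')\le2\Lambda(A)+2\Lambda(A')$. Let ${\cal Q}=\{Q\succeq0\mid{\rm tr}\,Q\le w^2,\ \|Q\|_F\le\rho^2\}$. Lagrange duality and the inequality $A\preceq\lambda I+(A-\lambda I)_+$ give

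$$\max_{Q\in\cal Q}{\rm tr}(QA)=\min_{\lambda\ge0}\big\{\lambda w^2+\rho^2\|(A-\lambda I)_+\|_F\big\}\ge\tfrac12\Lambda(A).$$

Let $A=\sum_i\lambda_i\theta_i\theta_i^{\rm T}$ be a convex combination with $p(\theta_i)=1$. By cotype and Jensen's inequality,

$$1\le\kappa\,{\rm E}\,p\Big(\sum_i\pm\sqrt{\lambda_i}\,\theta_i\Big)\le\kappa\sqrt{\pi/2}\ {\rm E}\,p\Big(\sum_i\gamma_i\sqrt{\lambda_i}\,\theta_i\Big)\le\kappa\sqrt{2\Lambda(A)}.$$

Thus $\max_{\cal Q}{\rm tr}(QA)\ge1/(4\kappa^2)$. By the minimax theorem, one $Q\in\cal Q$ achieves this bound for all such $A$. Multiply it by $4\kappa^2$. ∎

The scheme uses a split-sample form of the cross-product statistic of [24].

**Step 1** Solve the SAA problem and record the report $(\tilde x,\tilde f)=(x_N,f_N(x_N))$.

**Step 2** Choose $Q$ as in Lemma 4, and set $m=\lceil400\kappa^2\rho^2\rceil$.

**Step 3** Draw $N'=2m$ fresh samples. Let $\bar Z_1$ and $\bar Z_2$ be the averages of $F(\tilde x,\omega^j)-\tilde f$ over the two halves.

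**Step 4** Accept $\tilde x$ if and only if $U:=\bar Z_1^{\rm T}Q\bar Z_2\le1/2$.

**Theorem 6** 1) *For every $p$, a valid test in the Gaussian experiment has size $t\ge\rho^2/40$.*

2) *Let $p$ have cotype 2 with constant $\kappa$. Under* A2), *Steps 2–4 reject with probability at least $0.9$ if $g(\tilde x)>\varepsilon$, and accept with probability at least $0.9$ if $\theta^{\rm T}Q\theta\le1/4$. Hence, for $\delta=1/4$,*

$$\rho^2/40\le N_{\rm val}\le2\lceil400\kappa^2\rho^2\rceil.$$

*Proof* Take $\Sigma=I$.

1) Let $A$ attain the maximum defining $\rho$, with eigenvalues $a_i$, and put $\xi=\sqrt2A^{1/2}\gamma/\rho$. Then ${\rm E}p(\xi)^2=2$. Lemma 1 and the Paley–Zygmund inequality give $\Pr\{p(\xi)>1\}\ge1/20$. By symmetry, $\Pr\{\xi\in\Theta\}\ge1/40$. Using the law of $\xi$ conditioned on $\Theta$, we find

$${\cal E}(\rho^2/4)\le1600\prod_i(1-a_i^2/4)^{-1/2}\le1600\cdot\frac2{\sqrt3}<\Big(\frac94\Big)^{10}.$$

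A valid test of size $t$ gives ${\cal E}(10t)\ge(9/4)^{10}$, by Theorem 3 and (10). So $10t>\rho^2/4$.

2) Put $a=\theta^{\rm T}Q\theta$ and $\tau=\|Q\|_F/m\le1/100$. Then

$${\rm E}U=a,\qquad{\rm Var}(U)\le\frac{2\theta^{\rm T}Q^2\theta}m+\frac{\|Q\|_F^2}{m^2}\le2a\tau+\tau^2.$$

If $g(\tilde x)>\varepsilon$, then $a>1$. In this case and in the case $a\le1/4$, Chebyshev's inequality bounds the error probability by $8\tau+16\tau^2<0.1$. ∎

To show that actual SAA reports pass, we choose $Q$ before the report is known. The seminorm

$$\bar p(\theta)=\sup_{u\in S-S}\frac{u^{\rm T}\theta}{\varepsilon+\frac\alpha2\|u\|_G^2}$$

dominates $p$ for every report. Define $\bar w$ and $\bar\rho$ from $\bar p$.

**Corollary 2** *Let $S$ be compact and $F(x,\omega)=f(x)+\xi(\omega)$, where $f$ is continuous and $\xi$ is centered with covariance at most $\Sigma$. Let $\bar p$ have cotype 2 with constant $\kappa$. Run the scheme with $\bar p$ in place of $p$ and with $N\ge160\kappa^2\bar w^2$. Then the SAA solution is accepted with probability at least $0.8$, while any report with $g(\tilde x)>\varepsilon$ is rejected with probability at least $0.9$.*

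*Proof* The sample problem has a solution [1], so Step 1 yields a report. Its error is $\theta=-N^{-1}\sum_j\xi(\omega^j)$, summed over the solver's sample. Hence ${\rm E}[\theta^{\rm T}Q\theta]\le{\rm tr}(Q\Sigma)/N\le1/40$, and $\theta^{\rm T}Q\theta\le1/4$ with probability at least $0.9$. Since $p\le\bar p$, the proof of Theorem 6 applies conditionally on the report. ∎

If $S$ is symmetric about $x_0$, then $\bar p\le2p$ for the report $(x_0,0)$. In that case the sizes $N$ and $N'$ in Corollary 2 are both within a factor $C\kappa^2$, up to rounding, of the lower bounds in Theorems 1 and 6.

## 5 Examples

We take $G=I$, $\tilde x=0$, $\delta=1/4$ and $n\ge2$. In Examples 1–3 we take $\tilde f=0$, and $p$ has cotype 2 with an absolute constant.

**Example 1** Let $S=\Re^n_+$. Then $p(\theta)\asymp\|\theta\|/\sqrt{\alpha\varepsilon}$, and Theorem 6 gives the familiar Euclidean order $\rho^2\asymp\|\Sigma\|_F/(\alpha\varepsilon)$.

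**Example 2** Let $S=[-1,1]^n$ and $\alpha n\le2\varepsilon$. Then $p(\theta)\asymp\|\theta\|_1/\varepsilon$. By Lemma 1, for arbitrarily correlated noise,

$$\rho\asymp\frac1\varepsilon\max_{A\succeq0,\ \|A\|_F\le1}\sum_i(\Sigma^{1/2}A\Sigma^{1/2})_{ii}^{1/2}.$$

For $\Sigma={\rm diag}(\sigma_i^2)$ the maximum equals $\|\sigma\|_{4/3}$, which agrees with the known rates in [11, 25].

Theorem 2 also applies here without a report. Let $\Sigma=I$. In the Gaussian experiment of size $t$, the norm $\|\theta\|_1$ can be estimated with mean squared error $O(n^2/(t\log n))$, uniformly on $\Re^n$ [13]. Moreover, $0\le\|\theta\|_1-g(0)\le\alpha n/2$. So for $N'\ge Cn$ and under A2) alone, $g(0)$ can be estimated within $O(n/\sqrt{N'\log n})+\alpha n/2$ with probability $3/4$.

**Example 3** Let $S$ be the unit ball of the operator norm on $d\times d$ matrices, with $\alpha d\le2\varepsilon$ and $\Sigma=I$. Then $\varepsilon p$ is within a factor of 2 of the nuclear norm, which has cotype 2 [26], and $w^2\asymp d^3/\varepsilon^2$. The choice $A=I/d$ gives $\rho^2\ge w^2/d$. The bounds $\varepsilon p\le\sqrt d\,\|\cdot\|_F$ and ${\rm tr}A\le d$ give $\rho^2\le d^2/\varepsilon^2$.

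**Example 4** Let $S=\Re^n_+$, $\tilde f=(\lambda,\cdots,\lambda)^{\rm T}$ with $\lambda\ge\sqrt{2\alpha\varepsilon}$, and $\Sigma=I$. Then $\|\theta\|_\infty/(2\lambda)\le p(\theta)\le\|\theta\|_\infty/\lambda$. The uniform measure on the points $-3\lambda e_i$ gives $N_*\ge(\log n)/(9\lambda^2)$. The test that rejects when $p(Y)>1/2$ is valid at size $16w^2$. Thus $N_*\asymp w^2$, and no saving is possible.

**Table 1** Orders of the sample sizes in the model (4), before rounding

| Example | Lower bound $w^2$ for solving and for the plug-in estimate | Optimal validation |
|---|---|---|
| 1 | ${\rm tr}\,\Sigma/(\alpha\varepsilon)$ | $({\rm tr}\,\Sigma^2)^{1/2}/(\alpha\varepsilon)$ |
| 2 (diagonal $\Sigma$) | $(\sum_i\sigma_i)^2/\varepsilon^2$ | $(\sum_i\sigma_i^{4/3})^{3/2}/\varepsilon^2$ |
| 3 | $d^3/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| 4 | $(\log n)/\lambda^2$ | $(\log n)/\lambda^2$ |

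## 6 Conclusions

Under a known covariance bound, testing and estimating the regularized gap reduce to the Gaussian case. The loss is a constant factor once the Gaussian sample size exceeds $n+\log(1/\delta)$. When correct reports must be accepted, that size is given by (9) for every closed convex set. Cotype decides whether it can be much smaller than the size required by the plug-in estimate, uniformly in the covariance.

Three questions remain open. The general rules of Section 3 are not claimed to be computationally efficient. We do not know whether the term $\sqrt{nt}$ in Theorem 2 is necessary. Finally, we have no counterpart of the explicit formula (9) for testing without a report.
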